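# Certifying Transitivity of Orders With Auxiliary Variables: Exponential Separations in the Oracle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Dominance reasoning in the VeriPB proof system relies on an order that must first be proven transitive. Anders et al. (2025) allow this order to be defined with auxiliary variables, but the transitivity proof remains implicational, and each auxiliary variable in it depends on only two of the three assignments involved. We ask whether these restrictions cost anything. We show that both cost an exponential factor when VeriPB is equipped with oracle gates and universal axioms about the oracle. In this model, one auxiliary variable depending on all three assignments can shorten a refutation from exponential to linear size. Allowing nested VeriPB refutations inside transitivity proofs gives an infinite hierarchy with exponential gaps. The same argument shows that, in the black-box model, efficiently solving $k$ instances of the Herbrandized ordering principle takes $k$ calls to that principle, for $k$ up to $2^{\Omega(n)}$. In particular, its black-box search class is not closed under Turing reductions.

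## 1 Introduction

A common way to justify a step in combinatorial solving is to argue that every solution it discards can be replaced by a better one. Bogaerts et al. (2023) turned this argument into the dominance rule of VeriPB. The proof defines what "better" means, and the checker accepts the definition once it has seen derivations of reflexivity and transitivity. Already for orders given by a linear function, the resulting system is equivalent to the quantified propositional system $G_1$ (Kołodziejczyk and Thapen 2024).

Anders et al. (2025) extended the system to orders computed by circuits. A *specification* $\mathcal S(\vec u,\vec v,\vec a)$ defines auxiliary variables $\vec a$, and a formula $\mathcal O(\vec u,\vec v,\vec a)$ uses them to compare $\vec u$ with $\vec v$. Their design keeps all subproofs implicational. Transitivity is therefore certified by a cutting planes derivation

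$$
\mathcal S(\vec u,\vec v,\vec a)\cup\mathcal O(\vec u,\vec v,\vec a)\cup\mathcal S(\vec v,\vec w,\vec b)\cup\mathcal O(\vec v,\vec w,\vec b)\cup\mathcal S(\vec u,\vec w,\vec c)\ \vdash\ \mathcal O(\vec u,\vec w,\vec c). \tag{1}
$$

This derivation can use any circuit on two of the lists $\vec u,\vec v,\vec w$, but none on all three. Nor can it appeal to dominance. Neither restriction matters for lexicographic order, and one might expect that they never matter much, since a proof can re-encode its assignments, add variables and change the order many times.

In this work, we show that both restrictions matter in the oracle model. Some such model is currently unavoidable, because a superpolynomial lower bound for ordinary VeriPB would also be one for extended resolution. We add gates for uninterpreted functions on $n$-bit strings, together with universal axioms about these functions, and prove the following.

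1. *Triples are stronger than pairs.* One form of the statement "this linear order has no least element" needs refutations of size $2^{\Omega(n)}$. A single auxiliary variable depending on $\vec u,\vec v,\vec w$ brings the size down to $O(n)$ (Theorem 1).
2. *Every level of nesting helps.* Suppose that $k$ relations have a common descending function and that at least one of them is transitive. For $k=1$, VeriPB refutes this in size $O(n)$. For $k=2$ it needs size $2^{\Omega(n)}$, even with auxiliary variables on triples. For each fixed $k\ge2$, linear size suffices with $k$ levels of refutations nested through transitivity proofs, while $k-1$ levels need exponential size (Theorem 3).

The second result follows from a direct sum theorem for the Herbrandized ordering principle (HOP): an efficient black-box algorithm cannot solve $k$ instances with $k-1$ adaptive calls (Theorem 2). The classes PLS, PPA, PPAD and PPADS are closed under Turing reductions (Buss and Johnson 2012), whereas black-box PPP and PWPP are not (Fleming et al. 2024; Hubáček 2026). Our theorem puts HOP in the second group. By contrast, the language class $\mathsf{L_2^P}$, which is defined by relations guaranteed to be linear orders, is Turing-closed (Korten and Pitassi 2024; Hirsch and Volkovich 2026). In our setting a call may be answered by a failure of transitivity.

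The closest earlier lower bounds show that the relativized ordering principle is unprovable in the theory $T^1_2$, which corresponds to PLS (Chiari and Krajíček 1998). This remains true after adding the surjective weak pigeonhole principle for polynomial-time functions (Atserias and Thapen 2014). Buss, Kołodziejczyk, and Thapen (2014) treat other fragments of approximate counting, and Narusevych (2026) studies minimization for orders computed by oracle machines. A lower bound against PLS does not suffice for our purposes. With auxiliary variables, a comparison can make queries that depend on both of its arguments, as in the order that Korten and Pitassi (2024) use for range avoidance. Such an order does not come with a potential function.

Section 2 fixes the model. Section 3 defines the stronger systems and proves the upper bounds. Section 4 derives the lower bounds from two lemmas, and Section 5 lists open questions. Appendices A and B prove the two lemmas.

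## 2 Preliminaries

We write $G{\upharpoonright}_\omega$ for the result of applying a substitution $\omega$ to a set of constraints $G$, and $\bot$ for the constraint $0\ge1$. An assignment $\rho$ satisfies $G{\upharpoonright}_\omega$ exactly when $\rho\circ\omega$ satisfies $G$. The size of a proof is its number of symbols, with a variable counted as one symbol.

### 2.1 Orders with Auxiliary Variables

We use the decision version of the system of Anders et al. (2025). A *specification* over $\vec a$ is a sequence of constraints, each added to the earlier ones by redundance, with no order loaded and with a witness that changes only $\vec a$.

A configuration consists of a core set $\mathcal C$, a derived set $\mathcal D$, and an order $(\mathcal O,\mathcal S)$ loaded on a list $\vec z$. The auxiliary variables do not occur outside the order. Loading an order requires $\mathcal D=\emptyset$, a derivation of (1), and a derivation of

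$$\mathcal S(\vec u,\vec u,\vec a)\vdash\mathcal O(\vec u,\vec u,\vec a).\tag{2}$$

Let $C$ be a pseudo-Boolean constraint and put $G=\mathcal C\cup\mathcal D\cup\{\neg C\}$. The *redundance* rule adds $C$ to $\mathcal D$, given a witness $\omega$ and a derivation

$$G\cup\mathcal S(\vec z{\upharpoonright}_\omega,\vec z,\vec a)\vdash(\mathcal C\cup\mathcal D\cup\{C\}){\upharpoonright}_\omega\cup\mathcal O(\vec z{\upharpoonright}_\omega,\vec z,\vec a).\tag{3}$$

The *dominance* rule does so given

$$G\cup\mathcal S(\vec z{\upharpoonright}_\omega,\vec z,\vec a)\vdash\mathcal C{\upharpoonright}_\omega\cup\mathcal O(\vec z{\upharpoonright}_\omega,\vec z,\vec a),\tag{4}$$

$$G\cup\mathcal S(\vec z,\vec z{\upharpoonright}_\omega,\vec a)\cup\mathcal O(\vec z,\vec z{\upharpoonright}_\omega,\vec a)\vdash\bot.\tag{5}$$

A proof may also derive implied constraints, copy constraints from $\mathcal D$ to $\mathcal C$, and delete from $\mathcal D$. *Checked deletion* removes a core constraint that can be derived by redundance from the remaining core. *Unchecked deletion* removes any core constraint, provided that $\mathcal D=\emptyset$ or the order is trivial.

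A refutation starts from an initial core, with $\mathcal D=\emptyset$ and the trivial order, and derives $\bot$.

### 2.2 Oracle Gates

Fix a finite set $V$ of *names* and some function and relation symbols on $V$. A *cell* is a symbol with a tuple of arguments. An *oracle* $\alpha$ gives every cell a value. A *theory* $\Gamma$ is a set of clauses, each forbidding one assignment of values to some cells. A set of cells *exposes* $\alpha$ if it contains all cells of a clause that $\alpha$ violates.

In proofs we take $V=\{0,1\}^n$ and allow *gates* $\vec y=h(\vec\ell)$ as constraints, where $h$ is an oracle symbol. Substitutions act on both sides of a gate. A gate with fresh output variables may be added to $\mathcal D$. A gate whose outputs are fresh auxiliary variables may be appended to a specification. The formula $\mathcal O$ remains pseudo-Boolean. A *refutation of $\Gamma$* has an empty initial core.

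Derivations may repeat gates from their premises. Our upper bounds use two further inferences besides cutting planes:

- two gates with the same symbol and identical inputs have equal outputs;
- an axiom of $\Gamma$ may be instantiated if each of its oracle terms is supplied by a gate among the premises.

Our lower bounds allow any inferences with the following property.

> **Local soundness.** If $G\vdash H$, and an assignment satisfies $G$ but not $H$ under $\alpha$, then the cells addressed by the gates of $G$ expose $\alpha$.

### 2.3 The Ordering Principle as a Search Problem

All our decision trees query cells.

**Definition 1.** An *order instance* of complexity $s$ consists of a nonempty set of at most $2^s$ *states* and the following decision trees of depth at most $s$.

- For each unordered pair of states, $\mathrm{Cmp}(x,y)$ declares $x\prec y$, $y\prec x$, or neither. We always have $x\not\prec x$.
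- For each state, $\mathrm{Next}(x)$ outputs a state.

An *answer* is a triple with $x\prec y\prec z$ and $x\not\prec z$, or a state $x$ with $\mathrm{Next}(x)\not\prec x$. Its *certificate* is the set of cells read by the three comparisons, or by $\mathrm{Next}(x)$ and the subsequent comparison.

An answer always exists, and we call the problem of finding one HOP. The version for linear orders also accepts an incomparable pair as an answer, so it reduces to this one.

An *algorithm of complexity $s$ with $d$ calls* is deterministic and adaptive. It queries at most $s$ cells and submits at most $d$ order instances of complexity $s$. For each instance it receives an arbitrary answer, together with the values of its certificate. The algorithm *solves* $\Gamma$ if it always ends up knowing a set of cells that exposes the oracle.

## 3 Stronger Transitivity Proofs

We now lift the two restrictions on (1), leaving all other rules unchanged.

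**Definition 2.** Let $\mathsf P_1$ be the system of Sections 2.1 and 2.2.

- In $\mathsf P_1^+$, the premises of (1) may include a fourth specification. It has its own auxiliary variables, and may depend on all other variables in (1).
- In $\mathsf P_{d+1}$, each constraint $C$ in the conclusion of (1) may be established by a $\mathsf P_d$ refutation. Its initial core consists of $\neg C$ and the premises of (1).
- The system $\mathsf P_{d+1}^+$ is obtained from $\mathsf P_d^+$ in the same way.

Our theories use binary relations $T_1,\dots,T_k$ and a function $g\colon V\to V$. We read $T_e(u,v)$ as "$u$ is below or equal to $v$". The *base axioms* say that each $T_e$ is a reflexive tournament in which $g$ descends:

$$T_e(u,u),\qquad u\ne v\to\bigl(T_e(u,v)\leftrightarrow\neg T_e(v,u)\bigr),\qquad T_e(g(u),u),\qquad\neg T_e(u,g(u)).$$

The theory $\mathrm{Ord}_{n,k}$ adds that some $T_e$ is transitive:

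$$\bigvee_{e=1}^k\bigl(T_e(u_e,v_e)\wedge T_e(v_e,w_e)\to T_e(u_e,w_e)\bigr).\tag{6}$$

The theory $\mathrm{Split}_n$ has the base axioms for $k=1$, and obtains transitivity through an intermediate fact about the triple:

$$T_1(u,v)\wedge T_1(v,w)\to W(u,v,w),\qquad W(u,v,w)\to T_1(u,w).\tag{7}$$

To refute $\mathrm{Ord}_{n,k}$, we try to load $T_1$. Inside its transitivity proof we may assume a counterexample, and there we try to load $T_2$, and so on. Since (1) cannot refer to the core, the counterexamples must be carried in the variables of the order.

**Lemma 1.** *The theory $\mathrm{Ord}_{n,k}$ has a $\mathsf P_k$ refutation of size $O(k^cn)$, for an absolute constant $c$. The theory $\mathrm{Split}_n$ has a $\mathsf P_1^+$ refutation of size $O(n)$.*

*Proof.* Let $\vec p$ encode $j$ triples of names. Let $\mathrm{Bad}_j(\vec p)$ consist of $3j$ gates and $3j$ unit constraints, stating that the $e$th triple violates transitivity of $T_e$ for every $e\le j$. We show by downward induction on $j<k$ that a core containing $\mathrm{Bad}_j(\vec p)$ has a $\mathsf P_{k-j}$ refutation.

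**Defining the order.** To compare $(\vec p,\vec u)$ with $(\vec q,\vec v)$, the specification contains the gates of $\mathrm{Bad}_j(\vec p)$ and $\mathrm{Bad}_j(\vec q)$. It defines bits $b_p,b_q$ stating that the respective unit constraints hold. It also contains a gate for $T_{j+1}(\vec u,\vec v)$. The order consists of the clauses

$$b_q\to b_p,\qquad b_q\to T_{j+1}(\vec u,\vec v).$$

Bits computed from the same list are provably equal. Reflexivity follows from this and the first base axiom.

**Proving transitivity.** Let $(\vec r,\vec w)$ be the third argument. The goal $b_r\to b_p$ is immediate. The negation of the other goal gives $b_r$ and $\neg T_{j+1}(\vec u,\vec w)$. The premises then give $T_{j+1}(\vec u,\vec v)$ and $T_{j+1}(\vec v,\vec w)$, so we obtain $\mathrm{Bad}_{j+1}(\vec r,\vec u,\vec v,\vec w)$. If $j+1=k$, this contradicts (6). Otherwise we copy it to the core of the nested refutation and apply the induction hypothesis.

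**Deriving contradiction.** Load the order on $(\vec p,\vec x)$ with $\vec x$ fresh, and add the gate $\vec y=g(\vec x)$. Derive $\bot$ by dominance with the witness $\vec x\mapsto\vec y$. The witness leaves the core unchanged, and the core implies $b_p$. Hence (4) and (5) follow from the last two base axioms.

The case $j=0$ is the first claim. Each of the $k$ levels has size linear in $n$ and polynomial in $k$. For $\mathrm{Split}_n$, use the construction for $k=1$, with a gate for $W(\vec u,\vec v,\vec w)$ as the fourth specification and (7) in place of (6). ∎

## 4 Lower Bounds

The lower bounds rest on two lemmas. The first says that a refutation needs only one call to HOP per level of nesting, however many orders it loads. It also implies that all our systems are sound.

**Lemma 2.** *Suppose that $\Gamma$ has a refutation of size $N$.*

1. *If it is a $\mathsf P_1$ refutation, then there is an order instance of complexity $N^{O(1)}$ in which the certificate of every answer exposes the oracle.*
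2. *If it is a $\mathsf P_d^+$ refutation, then an algorithm of complexity $N^{O(1)}$ solves $\Gamma$ with $d$ calls. The exponent does not depend on $d$.*

The second lemma says that an adversary can answer any call at the price of at most one relation.

**Lemma 3.** *Let $s$ be sufficiently large, $1\le k\le s$, and $|V|\ge s^{400}$. For every order instance of complexity $s$ over the symbols $T_1,\dots,T_k,W,g$, there are an oracle and an answer such that:*

1. *every $T_e$ is a reflexive tournament, and at most one of them is not transitive;*
2. *if the certificate contains the cell $g(u)$, then $g(u)$ is strictly below $u$ in every $T_e$;*
3. *if the certificate contains the cell $W(u,v,w)$, then (7) holds at $(u,v,w)$.*

To see the idea, imagine that each state depends on a few names, and that the adversary places new names at the bottom of all $k$ relations. It keeps track of the states that could still lie below all states chosen so far, and repeatedly chooses one of them at random. If the candidates run out, descent fails in an oracle whose relations are all linear.

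Otherwise, there are three states, each of which goes below either of the others when its names are placed lower. Reversing the placement in one relation at a time then yields a failure of transitivity with only one cyclic relation.

The main difficulty is that a comparison can compute names that neither state knows alone. Appendix B controls this by hiding the relevant names behind random keys.

**Theorem 1.** *The theory $\mathrm{Split}_n$ has a $\mathsf P_1^+$ refutation of size $O(n)$ whose fourth specification has one auxiliary variable. Every $\mathsf P_1$ refutation of $\mathrm{Split}_n$ has size $2^{\Omega(n)}$.*

*Proof.* The upper bound was shown in Lemma 1. Given a $\mathsf P_1$ refutation of size $N$, take the order instance from Lemma 2. If its complexity is at most $\lfloor2^{n/400}\rfloor$, apply Lemma 3 with $k=1$. Every clause violated by the resulting oracle contains a cell of $g$ or $W$ outside the certificate. So the certificate does not expose the oracle, which is a contradiction. Hence $N^{O(1)}>\lfloor2^{n/400}\rfloor$. ∎

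**Theorem 2.** *Let $n$ be sufficiently large, $s=\lfloor2^{n/500}\rfloor$, and $1\le k\le s$. No algorithm of complexity $s$ solves $\mathrm{Ord}_{n,k}$ with $k-1$ calls. Consequently, no such algorithm solves $k$ independent instances of $\mathrm{Ord}_{n,1}$.*

*Proof.* The adversary maintains a set $Z$ of names, $k$ reflexive tournaments on $Z$, and a partial function $g\colon Z\to Z$ that descends strictly in all of them. These data determine every cell known to the algorithm.

For a direct query, the adversary adds any new arguments at the bottom of all tournaments. If an undefined value of $g$ is requested, it adds one more name at the bottom as that value. Transitive tournaments stay transitive.

For a call, put $V'=V\setminus Z$ and fix $v_0\in V'$. Any oracle on $V'$ extends to $V$ as follows: keep the data on $Z$, place $Z$ above $V'$, and set the undefined values of $g$ on $Z$ to $v_0$. The submitted instance thereby becomes an instance over $V'$, and the adversary returns the answer from Lemma 3.

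It then adds to $Z$ the name $v_0$ and all names that occur as arguments or values in the certificate. It keeps the induced tournaments, the values of $g$ on the previous set $Z$, and the values of $g$ in the certificate. The invariant is preserved, and at most one further tournament loses transitivity. Throughout, $|Z|\le2s+k(6s+1)\le2^{n-1}$, so $V'$ is large enough for Lemma 3.

After $k-1$ calls, some tournament on $Z$ is still transitive. The known cells therefore violate neither (6) nor a base axiom. All replies are valid for any total oracle extending the adversary's data, so the algorithm fails.

For the last claim, apply a solver for $k$ instances to $(T_1,g),\dots,(T_k,g)$. It finds a violated base axiom or a failure of transitivity in every $T_e$. In both cases it solves $\mathrm{Ord}_{n,k}$. ∎

One call solves $\mathrm{Ord}_{n,1}$, so $k$ nonadaptive calls suffice and the bound is tight. The case $k=2$ shows that black-box HOP is not Turing-closed, in either its linear or its partial version. Combining Theorem 2 with Lemmas 1 and 2 gives the hierarchy.

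**Theorem 3.** *There are constants $c,\varepsilon>0$ such that the following holds for all sufficiently large $n$ and $2\le k\le2^{\varepsilon n}$. The theory $\mathrm{Ord}_{n,k}$ has a $\mathsf P_k$ refutation of size $O(k^cn)$, while every $\mathsf P_{k-1}^+$ refutation has size at least $2^{\varepsilon n}$.*

## 5 Concluding Remarks

Once orders have auxiliary variables, the rules allowed inside transitivity proofs affect the strength of the whole system, at least in the oracle model. There, VeriPB can refute each of two cases in linear size and still need exponential size for their disjunction. Since the lower bounds use only local soundness, stronger implicational rules with that property would not help.

We have not separated the systems on ordinary pseudo-Boolean formulas. Our results exclude only simulations that continue to work with oracle gates and axioms. It would be interesting to know whether some other simulation exists, and whether any order of practical use benefits from a nested transitivity proof. We have not tried to optimize the exponents.

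## A From Refutations to Order Instances

In this appendix we prove Lemma 2. For the induction, we allow a nonempty initial core together with a fixed assignment $\rho_0$ that is known to satisfy it under the oracle $\alpha$.

**Evaluating an order.** To compare assignments $\rho$ and $\rho'$, give $\mathcal S$ the inputs $\rho(\vec z),\rho'(\vec z)$ and set $\vec a$ to zero. Then go through $\mathcal S$ in order. At a gate, query its cell and set its outputs. At a violated pseudo-Boolean constraint, compose the assignment with its witness. After each step, query the cells addressed by all gates so far.

This takes $O(N^2)$ queries. By local soundness, either these cells expose $\alpha$ or the final assignment satisfies $\mathcal S$. Write $\rho\sqsubseteq\rho'$ if the final assignment satisfies $\mathcal O$. A *defect* consists of three evaluations of one order showing $\rho_1\sqsubseteq\rho_2\sqsubseteq\rho_3$ and $\rho_1\not\sqsubseteq\rho_3$.

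**States and comparisons.** Cut the top-level sequence of configurations into *phases* at order changes and unchecked deletions. A state is a pair $(i,\rho)$ of a configuration number and an assignment. It is *valid* if $\rho$ satisfies $\mathcal C_i\cup\mathcal D_i$ under $\alpha$.

Valid states are below invalid ones, and invalid states are incomparable with each other. Among valid states, later phases are below earlier ones. Within a phase, we evaluate the order in both directions and put

$$(i,\rho)\prec(j,\rho')\quad\text{iff}\quad\rho\sqsubseteq\rho'\ \text{ and }\ \bigl(\rho'\not\sqsubseteq\rho\ \text{ or }\ i>j\bigr).$$

A triple that is an answer must consist of valid states in one phase. The displayed relation is transitive on three states whenever $\sqsubseteq$ is transitive on their assignments. Hence the certificate of such a triple contains a defect.

**The next state.** An invalid state is sent to the valid state $(0,\rho_0)$. A valid state $(i,\rho)$ cannot belong to the last configuration, so there is a next rule.

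- For a new gate, set its outputs correctly and increase $i$.
- For redundance with $\rho$ violating the new constraint, move to $(i+1,\rho\circ\omega)$.
- For dominance with $\rho$ violating the new constraint, start from $\rho\circ\omega$ and go backwards to the first configuration $i_0$ of the phase. At each checked deletion whose constraint is currently violated, compose with its witness. Move to $(i_0,\rho')$, where $\rho'$ is the result.
- In all other cases, move to $(i+1,\rho)$.

The tree $\mathrm{Next}(i,\rho)$ also reads the gates of the relevant configurations under all assignments it has met, and evaluates the order on all pairs of these assignments. This takes $N^{O(1)}$ queries.

Suppose that these cells neither expose $\alpha$ nor contain a defect. For a forward move, local soundness shows that the new state is valid. Either it is in a later phase, or (2) or (3) shows that its assignment is $\sqsubseteq\rho$. So it is below $(i,\rho)$.

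For a backward move, (4) and (5) show that $\rho\circ\omega$ satisfies $\mathcal C_i$, that $\rho\circ\omega\sqsubseteq\rho$, and that $\rho\not\sqsubseteq\rho\circ\omega$. The order is thus nontrivial, so $\mathcal D_{i_0}=\emptyset$. By (3), each deletion witness restores the deleted constraint without moving up in $\sqsubseteq$. Therefore $(i_0,\rho')$ is valid. Since there is no defect, $\rho'\sqsubseteq\rho$ and $\rho\not\sqsubseteq\rho'$.

We conclude that the certificate of every answer exposes $\alpha$ or contains a defect.

**Using a defect.** A defect whose cells do not expose $\alpha$ gives an assignment that satisfies the premises of (1) and violates a constraint in its conclusion. The gates of these premises have all been read.

In $\mathsf P_1$, this contradicts local soundness, which proves part 1. In $\mathsf P_1^+$, the algorithm evaluates the fourth specification, after which the known cells expose $\alpha$. In $\mathsf P_{d+1}^+$, the assignment satisfies the initial core of a $\mathsf P_d^+$ refutation, and the algorithm continues with that refutation using $d$ further calls. There are at most $N$ nested levels, so the total complexity is $N^{O(1)}$. ∎

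## B The Adversary

In this appendix we prove Lemma 3. Fix an order instance of complexity $s$, and put

$$m=s^{16},\qquad K=m^{20},\qquad r=s^5,\qquad\theta=s^{-3},\qquad\ell=s^7.$$

Asymptotic notation refers to $s\to\infty$, and logarithms are binary.

Section B.1 defines a family of oracles. Section B.2 shows that a certain configuration of three states yields the lemma. Section B.3 defines a random process, and Sections B.4 to B.6 show that it yields the lemma if no such configuration exists.

### B.1 Blocks and Layouts

We group names into long chains of $g$, an idea related to the random restrictions of Atserias and Thapen (2014).

Since $m^2K\le|V|$, we may identify $[m]\times[m]\times[K]$ with a subset of $V$. The name $(b,i,\kappa)$ has *index* $b$. A *key table* is a tuple $\Lambda=(\Lambda_b)_{b\in[m]}$ with entries in $\Omega=[K]^m$. Given $\Lambda$, *block* $b$ is the sequence of names $(b,i,\Lambda_b(i))$ for $i=1,\dots,m$.

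A *layout* consists of a *trunk* and up to three *branches*, together with $k$ tournaments on the set of branches. The trunk and the branches are nonempty sequences of blocks, and no block is used twice. Names in these blocks are *live*, and all other names are *dead*. The last name of the trunk or of a branch is a *tip*. A layout defines an oracle as follows.

- In every $T_e$, the dead names are on top, in a fixed linear order. The trunk comes next, and the branches are below it. Names descend along each sequence. Names in different branches compare according to the $e$th tournament.
- The function $g$ sends dead names to the first name of the trunk. It sends tips to themselves, and other live names to the next name in their sequence.
- $W(u,v,w)$ is $T_1(u,v)\wedge T_1(v,w)$.

With at most two branches, every $T_e$ is linear. A layout without branches is a *stack*.

A run of a decision tree is *clean* if it does not query $g$ at a tip. It *mentions* the names in its queries and replies, at most three per query. It *meets* a block of the layout if it mentions one of the $m$ names of that block.

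**Lemma 4.** *A run on a stack is unchanged in the following two cases, and it stays clean if it was clean.*

1. *The run is clean, and we append blocks whose indices do not occur in it.*
2. *We delete blocks, other than the first, that the run does not meet.*

*Proof.* In both cases, the mentioned names keep their status and their relative order. It remains to consider a query to $g$ at the last name of a block. Unless this name is the tip, the reply meets the following block, which is therefore retained. If it is the tip, we are in the second case and it remains the tip. ∎

To simulate a run when some keys are unknown, we *test* whether $\Lambda_b(i)=\kappa$ for the names in each query, and *read* a key when $g$ returns it. A *hit* is a successful test of a key that has not previously been read or successfully tested.

For uniform keys and at most $Q\le K/2$ tests, each test is a hit with conditional probability at most $2/K$. Hence

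$$\Pr[\text{at least }h\text{ hits}]\le(2Q/K)^h.\tag{8}$$

Without hits, the keys of a block are learned in order, at most one per query. This gives the following fact.

> $(\ast)$ If a simulation of fewer than $m$ queries asks for $g$ at the last name of a block whose keys have not been given to it, then it has made a hit in that block.

Call $\Lambda$ *regular* if the following holds. Take any comparison tree and any two-branch layout with at most $2s^6$ blocks, and leave the last block of one of its three sequences open. Then at most $\ell$ choices of that block make the run query $g$ at the tip of that sequence.

**Lemma 5.** *A uniform key table is regular with probability $1-o(1)$.*

*Proof.* Fix the tree, the layout with its open place, and the keys of its other blocks. The events for different choices of the open block are independent. By $(\ast)$ and (8), each has probability at most $6s/K$. So $\ell$ of them occur with probability at most $(6sm/K)^\ell\le2^{-\ell}$. A union bound over the $2^{O(s^6\log s)}$ trees and layouts finishes the proof. ∎

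### B.2 Triangles

Fix a key table, a trunk, and disjoint branches $B_1,B_2,B_3$. For $i\ne j$ and $0\le e\le k$, let $L(i,j,e)$ be the layout with only the branches $B_i,B_j$, where $B_i$ is above $B_j$ in $T_1,\dots,T_e$ and below it in the other relations.

These data and three states $y_1,y_2,y_3$ form a *triangle* if, for all $i\ne j$:

- **(T1)** for every $e$, the run of $\mathrm{Cmp}(y_i,y_j)$ on $L(i,j,e)$ is clean, and no index from the third branch occurs in it;
- **(T2)** the run on $L(i,j,0)$ yields $y_i\prec y_j$.

Condition (T1) lets us glue three pairwise runs together in a cycle. Such gluing is familiar from the model theory of free amalgamation (see Conant 2017). We combine it with a hybrid argument.

**Lemma 6.** *If a triangle exists, then the conclusion of Lemma 3 holds.*

*Proof.* Since $L(i,j,k)=L(j,i,0)$, we have $y_i\not\prec y_j$ on $L(i,j,k)$. Let $e$ be least such that $y_i\not\prec y_j$ on $L(i,j,e)$ for some $i\ne j$. Then $e\ge1$ by (T2). Let $h$ be the third element of $\{1,2,3\}$, and arrange all three branches as follows.

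- In $T_1,\dots,T_{e-1}$, their order from the top is $B_i,B_h,B_j$.
- In $T_{e+1},\dots,T_k$, it is $B_j,B_h,B_i$.
- In $T_e$, the branch $B_i$ is below $B_h$, which is below $B_j$, which is below $B_i$.

By (T1), the three comparisons run exactly as on $L(i,h,e-1)$, $L(h,j,e-1)$ and $L(i,j,e)$. Thus $y_i\prec y_h\prec y_j$ and $y_i\not\prec y_j$, which is an answer. Only $T_e$ fails to be transitive. Each of the three runs is also a clean run on a layout with linear relations, which gives properties 2 and 3. ∎

### B.3 The Process

Choose $\Lambda$ uniformly. At time $t$, the process has

- a set $R_t$ of *revealed* blocks,
- a sequence $\sigma_t$ of revealed blocks,
- a *buffer* block $\beta_t\notin R_t$, and
- a state $x_t$, called the *pivot*.

Initially $R_0$ and $\sigma_0$ are empty, $\beta_0$ is uniform, and $x_0$ is arbitrary.

An *object* is a pair $(z,\pi)$ of a state and a sequence of at most $s$ distinct blocks. Its *tail* $\pi[t]$ is obtained from $\pi$ by deleting the blocks of $\sigma_t\beta_t$. Let $A_{-1}$ be the set of all $2^{O(s\log s)}$ objects. Let $A_t$ consist of those $(z,\pi)\in A_{t-1}$ such that

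- $\pi[t]$ avoids $R_t$, and
- the run of $\mathrm{Cmp}(z,x_t)$ on the stack $\sigma_t\beta_t\pi[t]$ is clean and yields $z\prec x_t$.

If $A_t=\emptyset$ or $t=r$, the process announces that it stops. Otherwise it performs the following round.

1. **Move.** There are two cases.
   - If some block lies in the tails of at least $\theta|A_t|$ objects of $A_t$, reveal the least such block. Put $\sigma_{t+1}=\sigma_t\beta_t$ and $x_{t+1}=x_t$.
   - Otherwise, let $(y,\pi)$ be the first member of $A_t$ in a fresh random ordering of all objects. Put $\sigma_{t+1}=\sigma_t\beta_t\pi[t]$ and $x_{t+1}=y$. Reveal every block whose index occurs in the run of $\mathrm{Cmp}(y,x_t)$ on $\sigma_{t+1}$.

   In both cases, also reveal the blocks of $\sigma_{t+1}$. Announce these choices, and then the keys of the newly revealed blocks.
2. **Restore density.** Make the announcement described below, which may reveal more blocks. The resulting set of revealed blocks is $R_{t+1}$.
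3. **Choose a buffer.** If $|R_{t+1}|>m/2$, the process *overflows*: it puts $A_{t+1}=\emptyset$ and stops. Otherwise it chooses $\beta_{t+1}$ uniformly outside $R_{t+1}$.

The *history* $h_t$ records all announcements, random orderings and buffers up to the choice of $\beta_t$. Given the history so far, $\Lambda$ is uniform on the set $\mathcal K$ of key tables consistent with it.

Step 2 uses the density-restoring partition of Göös, Pitassi, and Watson (2017); see also Coretti et al. (2018). We split $\mathcal K$ into parts $\mathcal K^1,\mathcal K^2,\dots$ as follows. Let $\mathcal K^{\ge i}$ be what remains after removing the first $i-1$ parts. Choose a largest set $I$ of unrevealed blocks, possibly empty, for which some value of $\Lambda_I$ occurs in at least a $(2/|\Omega|)^{|I|}$ fraction of $\mathcal K^{\ge i}$. The remaining tables with this value form $\mathcal K^i$.

The process announces the part containing $\Lambda$ and reveals its set $I$. Maximality of $I$ gives

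$$\Pr[\Lambda_U=v\mid h_t]\le(2/|\Omega|)^{|U|}\qquad\text{for all }v\text{ and all }U\text{ disjoint from }R_t.\tag{9}$$

**Lemma 7.** *The process overflows with probability $o(1)$.*

*Proof.* Let $R$ be the current revealed set, and put $\Delta=\log(|\Omega|^{m-|R|}/|\mathcal K|)$. This quantity starts at zero and is never negative.

The choices announced in a move, including the decision to stop, have $2^{O(s\log s)}$ possible values. They therefore increase $\Delta$ by $O(s\log s)$ in expectation. Revealing blocks together with their keys does not increase $\Delta$ in expectation.

In step 2, the new value $\Delta'$ satisfies

$$\Delta'+|I|\le\Delta+\log\bigl(|\mathcal K|/|\mathcal K^{\ge i}|\bigr).$$

The last term has expectation at most $\int_0^1\log(1/p)\,dp<2$. Summing over rounds, the expected total size of the sets $I$ is $O(rs\log s)$. The moves reveal $O(rs)$ blocks in total. Both bounds are $o(m)$, so Markov's inequality gives the claim. ∎

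### B.4 Without Triangles, the Objects Run Out

The next lemma adapts the usual random-pivot argument for tournaments.

**Lemma 8.** *Suppose that no triangle exists. For every regular $\Lambda$, the process reaches $A_t=\emptyset$ with probability $1-o(1)$.*

*Proof.* Fix $\Lambda$ and put $a_t=|A_t|$. Once this number is zero, we regard it as zero at all later times.

**Queries at the tip of the trunk.** Consider objects $(y,\pi),(y',\pi')\in A_{t-1}$ and blocks $\gamma,\gamma'$. Call this quadruple *risky* if both of the following hold:

- the trunk $\sigma_t\beta_t$ and the branches $\pi[t]\gamma$ and $\pi'[t]\gamma'$ use no block twice;
- in one of the $k+1$ arrangements of Section B.2, the run of $\mathrm{Cmp}(y,y')$ queries $g$ at the tip of the trunk.

Let $q_t$ be the number of risky quadruples divided by $m^2$, with $q_t=0$ if $\beta_t$ is never chosen.

Condition on everything before the choice of $\beta_t$, and fix a quadruple. At most $2s$ values of $\beta_t$ occur in $\pi$ or $\pi'$, and all other values give the same tails. By regularity, at most $2s+(k+1)\ell\le3s^8$ values make the quadruple risky. Since $\beta_t$ is uniform on at least $m/2$ blocks, the conditional expectation of $q_t$ is at most $6s^{-8}a_{t-1}^2$. By Jensen's inequality,

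$$\mathbb E\sqrt{q_t}\le3s^{-4}\,\mathbb E\,a_{t-1}.\tag{10}$$

**One round.** We claim that

$$\mathbb E[a_{t+1}\mid h_t]\le(1-\theta)a_t+8\sqrt{q_t}.\tag{11}$$

In the first kind of move, every object whose tail contains the chosen block is removed, and (11) follows. So consider the second kind, and suppose that $\mathbb E[a_{t+1}\mid h_t]\ge0.9a_t>0$. It suffices to show $a_t\le8\sqrt{q_t}$.

Perform the round three times independently. Trial $i$ yields a uniform object $(y_i,\pi_i)\in A_t$ and a buffer $\gamma_i$. If the trial overflows, take $\gamma_i$ uniform in $[m]$. Put $B_i=\pi_i[t]\gamma_i$.

For $i\ne j$, the object of trial $i$ belongs to the set $A_{t+1}$ of trial $j$ with probability at least $0.9$. All six of these events hold with probability at least $0.4$, and then no trial overflows.

Given all other choices, $\gamma_i$ takes each value with probability at most $2/m$. Any fixed block lies in $B_i$ with probability at most $\theta+2/m\le2\theta$. We now bound five bad events, considering a run only when its layout is well defined.

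1. Two of the branches intersect. This has probability $O(s\theta)$.
2. For some $i\ne j$, the index $\gamma_i$ occurs in the run of $\mathrm{Cmp}(y_i,y_j)$ on the stack $\sigma_t\beta_tB_j\pi_i[t]$. This has probability $O(s/m)$.
3. An index from the third branch occurs in the run on some $L(i,j,e)$. That branch is independent of the run, so this has probability $O(ks\theta)$.
4. The run on some $L(i,j,e)$ queries $g$ at the tip of a branch. By regularity, this has probability $O(k\ell/m)$.
5. The run on some $L(i,j,e)$ queries $g$ at the tip of the trunk. This requires a risky quadruple, so it has probability at most $6\cdot4q_t/a_t^2$.

Suppose that the six membership events hold and no bad event occurs. Then (T1) holds. Membership gives a clean run on $\sigma_t\beta_tB_j\pi_i[t]$ yielding $y_i\prec y_j$. By Lemma 4, appending $\gamma_i$ leaves this run unchanged. The resulting stack differs from $L(i,j,0)$ only in values of $g$ at tips of $L(i,j,0)$. The run on $L(i,j,0)$ is clean, so the two runs coincide and (T2) holds. We would thus have a triangle.

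The first four probabilities are $o(1)$. Hence $0.4-o(1)\le24q_t/a_t^2$, which gives $a_t\le8\sqrt{q_t}$ and proves (11).

**Iterating.** From (10), (11) and $a_t\le a_{t-1}$, we obtain

$$\mathbb E\,a_{t+1}\le(1-\theta+24s^{-4})\,\mathbb E\,a_{t-1}\le(1-\theta/2)\,\mathbb E\,a_{t-1}.$$

Therefore $\mathbb E\,a_r\le2^{O(s\log s)}\exp(-\Omega(s^2))=o(1)$. ∎

### B.5 No State Anticipates Many Blocks

Suppose that the process stops at time $t^*$ without overflow, and put $\sigma^*=\sigma_{t^*}\beta_{t^*}$. A block is *early* for a state $z$ if, for some $j\le t^*$, it lies outside $\sigma_j\beta_j$ and is met by the run of $\mathrm{Cmp}(z,x_j)$ on $\sigma^*$.

To represent $z$ by an object, we need to bound its early blocks by $s$, although there can be many more than $s$ rounds.

**Lemma 9.** *The probability that the process does not overflow and some state has at least $s$ early blocks is $o(1)$.*

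*Proof.* Put $\sigma_{t^*+1}=\sigma^*$, and let a final history $h_{t^*+1}$ record the decision to stop and all of $\Lambda$. The *time* of a block of $\sigma^*$ is the least $t$ for which it belongs to $\sigma_t$. A block of time $t$ lies outside $R_{t-1}$, and $h_t$ determines its keys.

**A short description.** Suppose that $z$ has at least $s$ early blocks. Execute $\mathrm{Cmp}(z,x_0),\mathrm{Cmp}(z,x_1),\dots$ on $\sigma^*$, and halt after the query at which the $s$th early block is first met.

Let $E$ be the set of early blocks met so far, so that $s\le|E|\le s+2$. Let $J$ contain those $j$ for which a block of $E$ is first met in the run of $\mathrm{Cmp}(z,x_j)$. Such a block lies outside $\sigma_j\beta_j$, since these sequences grow with $j$. Put $U=E\cup\{\beta_j:j\in J\}$. Then $|J|\le s$ and $|U|\le3s$.

The *description* consists of $z$, $J$, and the blocks of $U$ with their times, listed in stack order. The number of descriptions is at most

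$$2^s(r+2)^s\bigl(m(r+1)+1\bigr)^{3s}\le m^{5s}.$$

**Many hits.** A description defines the following simulation. For each $j\in J$ in increasing order, run $\mathrm{Cmp}(z,x_j)$ on the stack consisting of $\sigma_j$ followed by the listed blocks of time greater than $j$. Take the keys of $\sigma_j$ from $h_j$, and use tests and reads for the other blocks. There are at most $s^2<m$ queries and $3s^2$ tests. By Lemma 4, the simulation agrees with the true runs up to the halting point.

Consider the query at which $b\in E$ is first met, say in run $j$. If a name of $b$ occurs as an argument, there is a hit in $b$. Otherwise, the query asks for $g$ at the last name of the preceding block $b'$ of $\sigma^*$. Then $b'$ lies outside $\sigma_j$ and belongs to $U$, so $(\ast)$ gives a hit in $b'$. Each block is charged at most twice. Hence the simulation makes at least $s/2$ hits.

**Hits are unlikely.** Fix a description, and let $U_t$ be its set of listed blocks of time $t$. Let $\mathcal H$ be the set of final histories without overflow in which the listed times are correct and the simulation makes at least $s/2$ hits.

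We compare the process with a modified experiment. Draw the keys of $U$ uniformly, and draw $h_0$ as in the process. At each time $t\ge1$, read the keys $v_t$ of $U_t$. Then draw $h_t$ from its distribution in the original process, conditioned on $h_{t-1}$ and $\Lambda_{U_t}=v_t$. After obtaining $h_j$ with $j\in J$, perform run $j$ of the simulation. Give up if any step is undefined.

This experiment accesses the uniform keys only through reads and tests. By (8), it produces a history in $\mathcal H$ with probability at most $(6s^2/K)^{s/2}\le m^{-9s}$.

Along a history in $\mathcal H$, the original process satisfies

$$\Pr[h_t\mid h_{t-1}]=\Pr[\Lambda_{U_t}=v_t\mid h_{t-1}]\cdot\Pr[h_t\mid h_{t-1},\ \Lambda_{U_t}=v_t].$$

The modified experiment has the same second factor, and its first factor is $|\Omega|^{-|U_t|}$. By (9), each history in $\mathcal H$ is therefore at most $2^{|U|}$ times as likely in the original process as in the modified experiment.

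A union bound over descriptions gives probability at most $m^{5s}\,2^{3s}\,m^{-9s}=o(1)$. ∎

### B.6 Finding the Answer

*Proof of Lemma 3.* By Lemma 6, we may assume that no triangle exists.

The *closing computation* at time $t$ runs on the stack $\sigma_t\beta_t$. It computes $z=\mathrm{Next}(x_t)$, and then $\mathrm{Cmp}(z,x_j)$ for all $j\le t$. It makes at most $(r+2)s<m$ queries. Given $h_t$, it depends only on the keys of $\beta_t$. By $(\ast)$, (8) and (9), it fails to be clean with probability at most $12(r+2)s/K$. The sum of these bounds over all $t$ is $o(1)$.

Together with Lemmas 5, 7, 8 and 9, this gives an outcome of the process in which

- there is no overflow,
- $A_{t^*}=\emptyset$,
- every state has fewer than $s$ early blocks, and
- the closing computation on $\sigma^*$ is clean.

All relations of $\sigma^*$ are linear. It therefore suffices to find an answer on $\sigma^*$ whose runs are clean. Suppose that there is none.

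Then $z=\mathrm{Next}(x_{t^*})$ satisfies $z\prec x_{t^*}$. For each $j<t^*$, either $x_{j+1}=x_j$, or a clean run on $\sigma_{j+1}$ yields $x_{j+1}\prec x_j$. The indices in that run belong to $R_{j+1}$, and all blocks appended later lie outside $R_{j+1}$. By Lemma 4, the run is the same on $\sigma^*$ and is still clean. Since $(z,x_{j+1},x_j)$ cannot be an answer, downward induction gives $z\prec x_j$ for every $j\le t^*$.

Let $\pi$ list the early blocks of $z$ in stack order, so that $(z,\pi)$ is an object. For every $j\le t^*$, the tail $\pi[j]$ avoids $R_j$. Moreover, $\sigma_j\beta_j\pi[j]$ contains every block met by the run of $\mathrm{Cmp}(z,x_j)$ on $\sigma^*$. By Lemma 4, the run on this smaller stack is clean and yields $z\prec x_j$. Thus $(z,\pi)\in A_j$ for all $j\le t^*$, contradicting $A_{t^*}=\emptyset$. ∎

## References

Anders, M.; Bogaerts, B.; Bogø, B.; Gontier, A.; Koops, W.; McCreesh, C.; Myreen, M. O.; Nordström, J.; Oertel, A.; Rebola-Pardo, A.; and Tan, Y. K. 2025. Faster Certified Symmetry Breaking Using Orders With Auxiliary Variables. arXiv:2511.16637.

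Atserias, A.; and Thapen, N. 2014. The Ordering Principle in a Fragment of Approximate Counting. *ACM Transactions on Computational Logic* 15(4).

Bogaerts, B.; Gocht, S.; McCreesh, C.; and Nordström, J. 2023. Certified Dominance and Symmetry Breaking for Combinatorial Optimisation. *Journal of Artificial Intelligence Research* 77.

Buss, S. R.; and Johnson, A. S. 2012. Propositional Proofs and Reductions Between NP Search Problems. *Annals of Pure and Applied Logic* 163(9).

Buss, S. R.; Kołodziejczyk, L. A.; and Thapen, N. 2014. Fragments of Approximate Counting. *Journal of Symbolic Logic* 79(2).

Chiari, M.; and Krajíček, J. 1998. Witnessing Functions in Bounded Arithmetic and Search Problems. *Journal of Symbolic Logic* 63(3).

Conant, G. 2017. An Axiomatic Approach to Free Amalgamation. *Journal of Symbolic Logic* 82(2).

Coretti, S.; Dodis, Y.; Guo, S.; and Steinberger, J. 2018. Random Oracles and Non-Uniformity. In *EUROCRYPT 2018*.

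Fleming, N.; Grosser, S.; Pitassi, T.; and Robere, R. 2024. Black-Box PPP Is Not Turing-Closed. In *STOC 2024*.

Göös, M.; Pitassi, T.; and Watson, T. 2017. Query-to-Communication Lifting for BPP. In *FOCS 2017*.

Hirsch, E. A.; and Volkovich, I. 2026. The Ultimate Karp-Lipton Collapse. arXiv:2611.16096.

Hubáček, P. 2026. Black-Box PWPP Is Not Turing-Closed. arXiv:2602.23809.

Kołodziejczyk, L. A.; and Thapen, N. 2024. The Strength of the Dominance Rule. In *SAT 2024*. arXiv:2406.13657.

Korten, O.; and Pitassi, T. 2024. Strong vs. Weak Range Avoidance and the Linear Ordering Principle. In *FOCS 2024*.

Narusevych, M. 2026. Minimization Principle for Polynomial-Time Predicates and Forcing in Bounded Arithmetic. arXiv:2606.01163.
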